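# The complexity of signal recovery from the blind phaseless periodic short-time Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to compute a signal $x\in\mathbb C^N$ and an unknown window $w\in\mathbb C^W$ from the magnitudes of their periodic short-time Fourier transform. The known proof of generic uniqueness involves exponentially many candidates. For a fixed step and $W\le (N+1)/2$, we recover a generic pair from $O(N)$ measurements in $O(NW)$ exact operations. For unit step and $W=o(N)$, polynomial time is achieved with the asymptotically optimal $(2+o(1))N$ measurements. For arbitrary pairs the problem is NP-hard, even when all $N^2$ magnitudes are given and an inverse polynomial error is allowed. For prime $N$ and signals without zeros, it is polynomial when $W\le(N+1)/2$ and NP-hard when $W=N$.

## 1. Introduction

Let $x\in\mathbb C^N$ be a signal and $w\in\mathbb C^W$ a window, padded with zeros to length $N$. With $\zeta=e^{2\pi i/N}$ and indices modulo $N$, their periodic short-time Fourier transform (STFT) of step $L$ is

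$$Y_{m,r}(x,w)=\sum_{n=0}^{N-1}x[n]\,w[rL-n]\,\zeta^{-nm}.$$

The shifts $rL$ run through the multiples of $\alpha=\gcd(L,N)$. After relabeling we therefore take $L=\alpha$, and there are $R=N/\alpha$ sections.

Bendory, Cheng and Edidin [2] showed that fewer than $4N+2W$ magnitudes $|Y_{m,r}|$ determine a generic pair $(x,w)$ up to trivial ambiguities. They identify the window from three consecutive sections. The Fourier intensity of each section has $2^{W-1}$ spectral factors, and only one of the $8^{W-1}$ combinations is consistent. They also note that they know no algorithm guaranteed to find a feasible point of the blind problem.

This paper asks whether the exponential search can be avoided. For generic pairs it can: two more sections replace it by a linear recursion, started from a system whose size depends only on $\alpha$. For arbitrary pairs the problem stays NP-hard even when every section is fully measured. Section 2 states the results and Section 3 proves them. Two technical propositions are left to the appendices.

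**Motivation.** Blind STFT recovery models ptychography with an unknown probe, and the case $w=x$ models frequency-resolved optical gating (FROG) [4]. Both are solved in practice by iterative methods, so it is useful to know what an efficient algorithm can guarantee. The periodic model has a particular difficulty. In the non-periodic model [3], the sections at the boundary are short and give a recursion a place to start. A periodic signal has no boundary.

**Earlier work.** For known windows, efficient methods include sequential extrapolation [11], the use of the extreme autocorrelation lags [6], and Wigner deconvolution [12]. For unknown windows there are uniqueness theorems [2, 3, 7], iterative algorithms [8], and a reduction to blind deconvolution [13]. We know of no published polynomial-time guarantee for generic pairs from $O(N)$ periodic measurements.

NP-hardness is known for Fourier phase retrieval with a prescribed first sample [14] and for real frames with very few vectors [9]. Our hardness results concern the complete spectrogram.

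Several of our ideas have precedents. Reading an autocorrelation inward from its ends appears in [10, 11], and Step 3 below is the extension argument of [2, 3]. Sparse supports with few additive relations are used for the radar ambiguity problem in [5]. Encoding Boolean variables by unsigned differences goes back to Saxe [15].

## 2. Main results

The magnitudes are unchanged by

$$x[n]\mapsto e^{i\theta}\lambda[n]\,\omega^{\lceil n/\alpha\rceil}x[n],\qquad w[j]\mapsto\lambda[-j]^{-1}\omega^{\lfloor j/\alpha\rfloor}w[j],\tag{2.1}$$

where $\lambda$ is $\alpha$-periodic and nowhere zero, and $\omega^R=1$. These are the trivial ambiguities of [2].

Our algorithms use exact arithmetic. An arithmetic operation, a comparison or a radical has unit cost. Finding the roots of a univariate polynomial of degree $D$ costs $D^{O(1)}$.

**Theorem 2.1 (Generic pairs).** *Let $16\alpha+2\le W\le(N+1)/2$. A deterministic algorithm recovers a generic pair $(x,w)$, up to (2.1), from a fixed set of*

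*(a) fewer than $4N+6W$ measurements, in $2^{O(\alpha)}NW$ operations;*

*(b) fewer than $2N+8W+N/K$ measurements, in $O(2^KNW)$ operations, if $\alpha=1$. Here $K$ is any positive integer.*

Taking $K=\lceil\log_2N\rceil$ and $W=o(N)$ gives polynomial time with $(2+o(1))N$ measurements. At least $2N$ are needed even for a known window [17]. For $W<16\alpha+2$, listing all spectral factors already takes only $2^{O(\alpha)}$ steps.

The next result shows that genericity cannot be dropped. Its reduction runs on a Turing machine.

**Theorem 2.2 (Arbitrary pairs).** *Let $L=1$. From a Boolean circuit one can compute an integer $W$ in polynomial time. For each $N\ge4W$ one can then compute, in time polynomial in $N$, an $N\times N$ array $I$ over $\mathbb Z[\zeta]$ with the following properties.*

*(a) Each satisfying assignment $b$ has an associated vector $x_b$ supported in $[0,W-1]$. The pairs in $\mathbb C^N\times\mathbb C^W$ with $|Y_{m,r}|^2=I_{m,r}$ for all $m,r$ are exactly*

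$$x[n]=c_1\omega^nx_b[n],\qquad w[n]=c_2\omega^nx_b[n],\qquad |c_1c_2|=|\omega|=1,$$

*and their complex conjugates. The assignment $b$ can be read from any such pair. Allowing windows of length $N$ adds only opposite translations of $x$ and $w$.*

*(b) If the circuit is unsatisfiable, every pair in $\mathbb C^N\times\mathbb C^W$ misses some entry of $I$ by more than $N^{-C_0}$, where $C_0$ is an absolute constant.*

**Remark 2.3.** The theorem has three consequences.

1. Deciding whether an array is a spectrogram is NP-hard. So is recognizing FROG traces, since $|Y(x,x)|^2$ is the FROG trace of the pulse with spectrum $x$ [4].
2. By the Valiant–Vazirani theorem [16], recovery is hard under randomized reductions even when the pair is promised to be unique up to scalars, a linear phase and conjugation.
3. Generic pairs are dense. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm fits every slightly perturbed generic spectrogram to within $N^{-C_0}$.

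The signals $x_b$ have many zeros. If zeros are excluded, the length of the window matters.

**Theorem 2.4 (Signals without zeros).** *Let $N$ be an odd prime and $L=1$, and suppose that all $N^2$ magnitudes are given.*

*(a) If they come from a signal without zeros and a nonzero window of length $W\le(N+1)/2$, a pair with these magnitudes can be computed in polynomially many operations.*

*(b) For $W=N$, it is NP-hard to distinguish the spectrograms of pairs without zeros from arrays that are not spectrograms.*

## 3. Proofs

### 3.1. Preliminaries

**3.1.1. Notation for the measurements.** The $r$-th section is $y_r[j]=x[r\alpha-j]w[j]$, for $0\le j<W$. We identify vectors with polynomials, so that $|Y_{m,r}|=|y_r(\zeta^m)|$. Put

$$y_r^*[j]=\overline{y_r[W-1-j]},\qquad P_r=y_r\,y_r^*.$$

On the unit circle $P_r(z)=z^{W-1}|y_r(z)|^2$, so $2W-1$ measurements determine $P_r$. All $N$ measurements of a section are equivalent, by a Fourier transform, to its cyclic autocorrelation

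$$D_d(r)=\sum_j y_r[j]\,\overline{y_r[j+d]}.$$

**3.1.2. Generic pairs.** A property is *generic* if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of $(x,w)$. The properties we need are semialgebraic and defined over the real algebraic numbers. It suffices to prove them when the entries of $x,w$ and their conjugates are algebraically independent, since the exceptional set then has no interior. We assume this in Section 3.2 and in the appendices.

### 3.2. Proof of Theorem 2.1

We use $5(2W-1)$ measurements to interpolate $P_0,\dots,P_4$.

**3.2.1. Step 1. The ends of five sections.** We look for factorizations $P_r=A_rB_r$, $0\le r\le4$, of the form

$$A_r[j]=p[r\alpha-j]\,u[j],\qquad B_r[j]=q[r\alpha+j]\,v[j],\tag{3.1}$$

normalized by $p[0]=p[\alpha]=1$ and $u[j]=v[j]=1$ for $j<\alpha$. We do not require $B_r=A_r^*$.

One such factorization, which we call the true one, is

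$$A_r=\frac{y_r}{c\mu^r},\qquad B_r=c\mu^ry_r^*,\qquad c=y_0[0],\quad\mu=\frac{y_1[0]}{y_0[0]}.$$

It has the form (3.1) because

$$r=\lceil(r\alpha-j)/\alpha\rceil+\lfloor j/\alpha\rfloor=\lfloor(r\alpha+j)/\alpha\rfloor-\lfloor j/\alpha\rfloor .$$

The normalization of $u,v$ is achieved by $\alpha$-periodic factors.

At first we impose only

$$A_rB_r\equiv P_r\pmod{z^{6\alpha+1}},\qquad 0\le r\le4.\tag{3.2}$$

This is a system of degree at most four in $O(\alpha)$ unknowns. The following is proved in Appendix A.

**Proposition 3.1.** *The true factorization gives an isolated solution of (3.2).*

Given a real polynomial of degree $d$ in $k$ variables, one can compute in $d^{O(k)}$ operations a list of $d^{O(k)}$ points meeting every connected component of its zero set [1, Theorem 13.22]. Apply this to the sum of the squared moduli of the equations (3.2). We obtain $2^{O(\alpha)}$ candidates, including the true one.

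**3.2.2. Step 2. Recovery of the window.** We extend each candidate for $j=6\alpha+1,\dots,W-1$. The coefficient of $z^j$ gives

$$p[r\alpha-j]B_r[0]\,u[j]+A_r[0]q[r\alpha+j]\,v[j]=P_r[j]-\sum_{0<k<j}A_r[k]B_r[j-k].$$

The new unknowns are $u[j]$, $v[j]$, $p[-j]$ and $q[4\alpha+j]$. The equations for $r=1,2$ form a linear system in $u[j],v[j]$.

For the true candidate, the determinant of this system is a nonzero multiple of

$$y_1[j]y_1^*[0]\,y_2[0]y_2^*[j]-y_2[j]y_2^*[0]\,y_1[0]y_1^*[j].$$

The two monomials contain the different unconjugated factors $x[\alpha-j]x[2\alpha]$ and $x[2\alpha-j]x[\alpha]$, so the determinant is nonzero. The equations for $r=0$ and $r=4$ then give $p[-j]$ and $q[4\alpha+j]$. We discard any candidate that has a zero entry or a zero determinant.

The norms $\|y_r\|$ are known. Choose $c',\mu'>0$ so that $y_r'=c'\mu'^rA_r$ has the correct norm for $r=0,1$. Accept the candidate if $y_r'y_r'^*=P_r$ for all five sections. The true candidate is accepted, and each candidate costs $O(W^2)$ operations. Any accepted candidate will do, by the next result, proved in Appendix B.

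**Proposition 3.2.** *Suppose that $y_r'[j]=x'[r\alpha-j]w'[j]$ has no zero entries and $y_r'y_r'^*=P_r$ for $0\le r\le4$. Then $y_r'=e^{i\theta}\omega^ry_r$ with $|\omega|=1$.*

Such an array determines its two factors up to an $\alpha$-periodic multiplier. We have thus found $w'$, and $x'[n]$ for $1-W\le n\le4\alpha$, related to $(x,w)$ by (2.1), except that $\omega^R$ need not be $1$. Define $x'$ on all integers by the same formula. Then $x'[n+N]=\omega^Rx'[n]$, and all sections of $(x',w')$ have the measured magnitudes.

**3.2.3. Step 3. The remaining entries.** Let $r=5,\dots,\lceil(N-W+1)/\alpha\rceil$ in turn. Write $y_r'=t+g$, where $t$ is unknown of degree less than $\alpha$, and $g$ consists of the known higher terms. On the unit circle,

$$|y_r'|^2-|g|^2=|t|^2+t\bar g+\bar tg.$$

This is linear in the $4\alpha-1$ coefficients of $t$, $\bar t$ and $|t|^2$. Evaluate it at $4\alpha-1$ distinct frequencies. For $g=z^{2\alpha-1}$ the matrix is a scaled Vandermonde matrix, so it is invertible for generic $g$. Multiplying $g$ by a phase does not affect invertibility. This determines $t$.

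At the end we know $\omega^R=x'[N-W+1]/x'[1-W]$. We choose an $R$-th root and remove the corresponding linear phase. The result is equivalent to $(x,w)$ under (2.1). The number of measurements is

$$5(2W-1)+(4\alpha-1)\left(\left\lceil\frac{N-W+1}{\alpha}\right\rceil-4\right)<4N+6W.$$

Each section in this step costs $O(\alpha W+\alpha^3)$ operations. This proves (a).

**3.2.4. Two measurements per entry.** Let $\alpha=1$. We replace Step 3. The factors in (2.1) do not affect the argument, so we write $(x,w)$ for $(x',w')$. The entries of $x$ involved have distinct indices modulo $N$.

Measurement $m$ of section $r$ gives $|x[r]+c_m(x)|$, where

$$c_m(x)=\sum_{j\ge1}\zeta^{jm}\frac{w[j]}{w[0]}\,x[r-j].$$

Split $r=5,\dots,N-W+1$ into blocks of length $K$, the last possibly shorter. Use $m=0,1$ in every section, and also $m=2$ at the end of each block.

Within a block, follow all continuations $\tilde x$ that fit $m=0,1$, discarding those with $c_0(\tilde x)=c_1(\tilde x)$. Each step intersects two circles, so there are at most $2^K$ continuations. We claim that only the true one fits the last measurement.

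A *test at $r$* is an equation $|\tilde x[r]+c(\tilde x)|=|x[r]+c(x)|$ for which $c_0(x),c_1(x),c(x)$ are not collinear. Here $c$ is a linear form in earlier entries with coefficients in $\overline{\mathbb Q}(w)$. Non-collinearity holds whenever the rational function $(c-c_0)/(c_1-c_0)$ is nonconstant. The measurement $m=2$ is a test, because the coefficients of $x[r-j]$ in the numerator and denominator have ratio $\zeta^j+1$.

Suppose that $\tilde x$ passes a test at $r$. The squared distances $d_1,d_2,d_3$ from a point of the plane to three centers satisfy the quadratic Cayley–Menger equation. In it, the coefficient of $d_k^2$ is the squared length of the side opposite center $k$. The constant term is the product of the three squared sides.

The centers for both $x$ and $\tilde x$ are algebraic over $w$, the earlier entries of $x$, and their conjugates. The entry $x[r]$ is generic over these. Hence the Cayley–Menger polynomial of $\tilde x$ vanishes on the whole paraboloid of distance triples of $x$, and is $\kappa$ times that of $x$. Comparing coefficients gives $\kappa>0$ and $\kappa^3=\kappa$. So $\kappa=1$, and

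$$|c_1(\tilde x)-c_0(\tilde x)|=|c_1(x)-c_0(x)|.$$

Divide $c_1-c_0$ by its coefficient of $x[r-1]$. The coefficient of $x[r-2]$ becomes $(1+\zeta)w[2]/w[1]$, whereas in section $r-1$ that coefficient does not involve $w[2]$. The relevant ratio is therefore nonconstant, and the displayed equation is a test at $r-1$.

Thus $\tilde x$ passes a test at every index of the block. At the first index where it differs from $x$, two distinct points would have the same distances to three non-collinear centers. This is impossible, and the claim follows. The number of measurements is

$$5(2W-1)+2(N-W-3)+\lceil(N-W-3)/K\rceil<2N+8W+N/K.\qquad\blacksquare$$

### 3.3. Proof of Theorem 2.2

A *relation* in a set is an identity $n_1+n_2=n_3+n_4$ with $\{n_1,n_2\}\ne\{n_3,n_4\}$. When $w=x$, the STFT compares $x[n_1]x[n_2]$ with $x[n_3]x[n_4]$ along the relations of the support. We build a support whose relations encode the circuit.

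**3.3.1. A system of signs.** We use variables $b_k\in\{\pm1\}$ and two kinds of constraints:

- a *negation* $b_j+b_k=0$;
- a *selection* $|b_j+b_k-b_l|=1$, which says that $b_l\in\{b_j,b_k\}$.

Write the circuit with NOT and OR gates, and let the value of $b_0$ represent false. A NOT gate is a negation. The gate $l=j\vee k$ is expressed by

$$b_l\in\{b_j,b_k\},\qquad b_j\in\{b_l,b_0\},\qquad b_k\in\{b_l,b_0\}.$$

The output is required to be $-b_0$.

Replace each occurrence of a variable in a selection by a new copy, attached through two negations. The selections are then disjoint, and no two constraints share two variables. Satisfying assignments correspond bijectively to pairs $\pm b$ of solutions.

**3.3.2. The support.** In a free abelian group, take one generator $s_k$ for each variable, and call these points *secret*. Introduce the following *marked* quadruples $(n_1,n_2;n_3,n_4)$, with new generators $g,g'$ each time:

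| Object | Quadruple |
|---|---|
| variable | $(s_k,\ g+g'-s_k;\ g,\ g')$ |
| negation | $(s_j,\ s_k;\ g,\ s_j+s_k-g)$ |
| selection | $(s_j,\ s_k;\ s_l,\ s_j+s_k-s_l)$ |

Two marked quadruples share at most one point. We check that their points satisfy no other relations.

If a relation uses a new point of a variable quadruple, the coefficients of $g,g'$ force it to be that quadruple. If it uses a new point of a negation, the two new points form one whole side, with sum $s_j+s_k$. This sum is different for different negations.

The remaining points split into selection quadruples and single secrets. These groups have independent spans, and every point has coefficient sum one. So a sum of points from two different groups, such as the sum $s_j+s_k$ of a negation, determines both points. Inside a selection quadruple there is only the marked relation.

Map the generators to integers one at a time, keeping every nonzero vector $n_1+n_2-n_3-n_4$ nonzero. Each such vector forbids at most one value of its last generator, so integers of polynomial size suffice. If the image lies in $[-M_0,M_0]$, add the points $-4M_0$ and $7M_0$, which belong to no relation. After translation we have a set $C\subset[0,M]$ whose only relations are the marked ones. It contains $0$ and $M$ as non-secret points.

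Put $Q=M+1$. Let $B$ start at $0$ and have the following successive gaps:

- $Q+1$ gaps of length $Q$;
- $Q$ gaps of length $Q+1$;
- the two gaps $Q^2,\delta$, for each nonzero non-secret $\delta\in C$.

With $H=\max B$, define

$$T=2(2H+M),\qquad S=B\cup(2H+C)\cup\{T\},\qquad W=T+1.$$

We carry the secret points and marked quadruples over to $2H+C$. Let $S_0\subset S$ be the set of non-secret points.

**Lemma 3.3.** *Every relation in $S$ that contains a secret point is marked. If $f:S_0\to S^1$ satisfies $f(n_1)f(n_2)=f(n_3)f(n_4)$ for all relations in $S_0$, then $f(n)=c\,\omega^n$.*

*Proof.* The only relation containing $T$ is $T+0=T/2+T/2$. A sum of two other points lies in $[0,2H]$, $[2H,3H+M]$ or $[4H,T]$, according as zero, one or two of them belong to $2H+C$. Secret points exceed $2H$, and $H>M$.

An unmarked relation containing a secret $s$ must therefore read $s+n=s'+n'$, with $s'\in2H+C$ and $n,n'\in B$. Then $0<|n-n'|\le M$, so $|s-s'|$ is one of the gaps $\delta$. This gives a relation in $C$ that contains $0$, a contradiction.

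For the second claim, $\psi(n-n')=f(n)/f(n')$ is well defined on differences. The first two runs of gaps give $\psi(Q)^{Q+1}=\psi(Q+1)^Q$. With $\omega=\psi(Q+1)/\psi(Q)$, it follows that $\psi(Q)=\omega^Q$ and $\psi(Q+1)=\omega^{Q+1}$. Divide $f$ by $f(0)\omega^n$, so that $f=1$ on these runs.

For $0\le\delta<Q$, the number $Q^2+\delta=(Q-\delta)Q+\delta(Q+1)$ is a difference within the two runs. Hence $f=1$ on all of $B$, and $\psi(\delta)=1$ for every non-secret $\delta\in C$. The relation $0+2H=H+H$ gives $f(2H)=1$, and so $f(2H+\delta)=1$. Finally $f(T)=f(T/2)^2=1$. $\square$

**3.3.3. The array.** The sum $r$ of a marked quadruple has no third representation as a sum of two points of $S$. Otherwise Lemma 3.3 would give two marked quadruples sharing two points. For such $r$, set

$$\sigma_r(z)=\kappa\,(z^{n_1}+z^{n_2})+z^{n_3}+z^{n_4},$$

where $\kappa=1$ for a negation and $\kappa=e^{i\pi/3}$ otherwise. For every other $r$, set

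$$\sigma_r(z)=\sum_{k\in S,\ r-k\in S}z^k.$$

Define $I_{m,r}=|\sigma_r(\zeta^m)|^2$.

On the unit circle, $z^{n_1}+z^{n_2}$ and $z^{n_3}+z^{n_4}$ are both real multiples of $z^{r/2}$. A marked section therefore depends on a unimodular $\kappa$ only through $2\operatorname{Re}\kappa$, and its value at $m=0$ determines this number. In particular $I_{m,r}\in\mathbb Z[\zeta]$.

First consider pairs $(x,x)$, with $x$ unimodular on $S$ and zero elsewhere. In an unmarked section, the value at $m=0$ is a case of equality in the triangle inequality. So that section is matched exactly when all its products $x[k]x[r-k]$ agree. A marked section is matched exactly when

$$\operatorname{Re}\big(x[n_1]x[n_2]\overline{x[n_3]x[n_4]}\big)=\operatorname{Re}\kappa.\tag{3.3}$$

By Lemma 3.3, the unmarked sections say precisely that $x=1$ on $S_0$, after division by some $c\,\omega^n$. The variable quadruples then say that $x[s_k]=e^{i\pi b_k/3}$ with $b_k=\pm1$. The other marked quadruples say that

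$$b_j+b_k=0\qquad\text{or}\qquad\cos\big(\pi(b_j+b_k-b_l)/3\big)=\tfrac12 .$$

These are the negations and the selections.

Call the resulting vector $x_b$, and note that $x_{-b}=\overline{x_b}$. The sign $b_k$ is the sign of the imaginary part of the product in (3.3) for the $k$-th variable quadruple.

**3.3.4. There are no other solutions.** Let $(x,w)\in\mathbb C^N\times\mathbb C^N$ match $I$, and put $a(z)=\sum_{n\in S}z^n$. The cyclic convolution $D_0=|x|^2*|w|^2$ has the coefficients of $a^2$.

Translate $x$ and $w$ oppositely so that both supports contain $0$. Both supports then lie in $[0,2T]$. Since $N>4T$, the polynomials $a_1=\sum|x[n]|^2z^n$ and $a_2=\sum|w[n]|^2z^n$ satisfy

$$a_1a_2=a^2.$$

As $D_T(T)=1$, each support contains two points at distance $T$. Both degrees therefore equal $T$. In particular, no translation was needed if $w\in\mathbb C^W$. Rescale so that $a_1$ and $a_2$ are monic.

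The polynomial $a^2$ has no terms of degree strictly between $3T/2$ and $2T$. By nonnegativity, $a_1-z^T$ and $a_2-z^T$ have degree at most $T/2$. Comparing the terms of degree above $T$ in $a_1a_2=a^2$ gives $a_1+a_2=2a+\gamma$ for a constant $\gamma$. Thus

$$(a_1-a_2)^2=\gamma\,(4a+\gamma).\tag{3.4}$$

If $\gamma\ne0$, then $a+\gamma/4=h^2$ with $h$ monic of degree $T/2$. The product $(h-z^{T/2})(h+z^{T/2})$ has degree $T/2$, so $h-z^{T/2}$ is constant. Then $a$ has at most three terms, which is false. Hence $a_1=a_2=a$.

For $n\in S$, the section $T+n$ is unmarked. Equality in the triangle inequality gives $x[T]w[n]=x[n]w[T]$. So $x$ and $w$ are proportional, and Section 3.3.3 applies. This proves (a).

**3.3.5. Approximate solutions.** Suppose that $(x,w)\in\mathbb C^N\times\mathbb C^W$ matches $I$ to within $\varepsilon$. Then it matches every $D_d(r)$ to within $\varepsilon$. Write $\approx$ for equality up to $N^{O(1)}\varepsilon^c$, where $c>0$ and the implied constants are absolute. For polynomials we use the $\ell^1$ norm of the coefficients.

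Summing $D_0$ gives $\|x\|^2\|w\|^2\approx|S|^2$, so after rescaling all entries are $O(\sqrt N)$. Since

$$D_T(T)=x[T]\overline{x[0]}\,w[0]\overline{w[T]}\approx1,$$

these four entries have modulus at least $N^{-O(1)}$.

If $n\notin[0,T/2]\cup\{T\}$, then $n$ or $n+T$ lies outside $S+S$. The corresponding value of $D_0$ gives $x[n]\approx0$ and $w[n]\approx0$. Set these entries to zero, and use $D_0(2T)\approx1$ to make $a_1,a_2$ monic. As before $a_1+a_2\approx2a+\gamma$, with $|\gamma|\le N^{O(1)}$, and (3.4) holds up to an error of norm at most some $\eta\approx0$.

Suppose that $|\gamma|>\sqrt\eta$. Then $h=(a_1-a_2)/(2\sqrt\gamma)$ has degree at most $T/2$ and satisfies $h^2\approx a+\gamma/4$. The reversed polynomial $z^{T/2}h(1/z)$ has square $\approx1$ modulo $z^{T/2}$. The binomial series gives $h\approx\pm z^{T/2}+h[0]$, where $|h[0]|\le N^{O(1)}$. So the coefficient of $z^Q$ in $h^2$ is $\approx0$, whereas in $a$ it is $1$. This is a contradiction.

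Therefore $\gamma\approx0$, and evaluating (3.4) on the unit circle gives $a_1\approx a_2\approx a$. We may now take $x,w$ unimodular on $S$ and zero elsewhere.

Near equality in the triangle inequality makes the products within each unmarked section approximately equal. Thus $w\approx x$ up to a phase, and the relations in $S_0$ hold approximately. The proof of Lemma 3.3 multiplies only $N^{O(1)}$ such relations, so $x\approx c\,\omega^n$ on $S_0$. After normalizing, $x[s_k]\approx e^{i\pi b_k/3}$ for signs $b_k$ that satisfy every constraint approximately.

For $\varepsilon=N^{-C_0}$ with $C_0$ large, these discrete constraints hold exactly, and the circuit is satisfiable. This proves (b). $\blacksquare$

### 3.4. Proof of Theorem 2.4

**3.4.1. Short windows.** Put $X_d[n]=x[n]\overline{x[n-d]}$. After opposite translations, $w$ is supported in $[0,e]$ with $w[0]w[e]\ne0$. Here $e$ is the largest lag below $W$ with $D_e\ne0$. If $e=0$, output $\sqrt{D_0}$ and a unit impulse.

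Otherwise $D_e$ is a nonzero multiple of $X_e$. Suppose that $\tilde x$ has lag-$e$ products proportional to $X_e$. Then $h=\tilde x/x$ makes $h[n]\overline{h[n-e]}$ constant. As $2e$ generates $\mathbb Z_N$, the modulus of $h$ is constant, and $h$ is a multiple of a character.

Such a $\tilde x$ is easy to compute along the odd cycle of step $e$. Its squared moduli are alternating products of the $|D_e(r)|$. Its phases are cumulative products of the phases of $D_e$, each divided by an $N$-th root of their total product. By (2.1), we may therefore assume that $x$ is known.

Suppose first that some $X_d$ with $d\ne0$ is a multiple of a character. The same argument shows that $x[n]=c\,\zeta^{kn^2+ln}$. Every section is then a modulated copy of $y_0$, up to a phase. Any spectral factor $\tilde y$ of $|y_0|^2$ gives a valid window $\tilde y[j]/x[-j]$.

Otherwise, since $N$ is prime, each $X_d$ with $d\neq0$ is linearly independent of each of its nontrivial shifts. Put

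$$U_j=w[j]\overline{w[e]},\qquad V_j=w[0]\overline{w[e-j]}.$$

The value $U_0=V_0$ is known from $D_e$. For $j=1,\dots,e-1$,

$$D_{e-j}(r)=V_jX_{e-j}[r]+U_jX_{e-j}[r-j]+\sum_{0<k<j}\frac{U_kV_{j-k}}{U_0}X_{e-j}[r-k].$$

These equations determine $U_j$ and $V_j$ recursively.

Up to a phase, $w[j]=\sqrt s\,U_j/U_0$ for $j<e$ and $w[e]=\overline{U_0}/\sqrt s$, for some $s>0$. After multiplication by $s$, each measurement is an equation of degree at most two in $s$. A common positive root exists, and any such root gives a solution.

**3.4.2. Long windows.** Apply Theorem 2.2 with a prime $N$ between $4W$ and $8W$. Set

$$\tilde x[n]=N^{-1/2}x(\zeta^n),\qquad\tilde w[n]=N^{-1/2}w(\zeta^{-n}).$$

Direct substitution gives $|Y_{m,r}(\tilde x,\tilde w)|=|Y_{-r,m}(x,w)|$. Hence $(I_{-r,m})$ is a spectrogram with a window of length $N$ exactly when the circuit is satisfiable.

The polynomial $x_b$ has degree less than $N-1$ and coefficients in $\mathbb Q(e^{i\pi/3})$. The $N$-th cyclotomic polynomial is irreducible over this field, so $x_b(\zeta^n)\ne0$ for $n\ne0$. Also $\operatorname{Re}x_b(1)>0$. The transform of $(x_b,x_b)$ therefore has no zero entries. $\blacksquare$

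## 4. Further questions

Theorem 2.1 assumes exact data, and we make no claim about its numerical stability. Theorem 2.2 rules out uniform robustness unless $\mathrm P=\mathrm{NP}$, but it leaves room for guarantees on random pairs.

We do not know whether three or four sections suffice for an efficient algorithm, or whether the factor $2^{O(\alpha)}$ can be made polynomial. The range $(N+1)/2<W<N$ of Theorem 2.4 also remains open.

## Appendix A. Proof of Proposition 3.1

We show that the Jacobian of (3.2) is injective at the true solution. The logarithmic derivatives of $A_r[j]$ and $B_r[j]$ along a tangent vector have the form

$$f_r[j]=\xi(r\alpha-j)+\nu(j),\qquad g_r[j]=\xi'(r\alpha+j)+\nu'(j).$$

The normalization gives $f_0[0]=f_1[0]=0$. It also gives $\nu(j)=\nu'(j)=0$ for $j<\alpha$, so the tangent vector is zero if $f=g=0$. The linearized equations are

$$\sum_{k=0}^jA_r[k]B_r[j-k]\big(f_r[k]+g_r[j-k]\big)=0,\qquad0\le r\le4,\quad0\le j\le6\alpha.\tag{A.1}$$

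The factors $c\mu^r$ cancel, so we may take $A_r=y_r$ and $B_r=y_r^*$. Because $16\alpha+2\le W\le(N+1)/2$, these two truncated arrays depend on disjoint sets of entries of $x$ and $w$. They form a generic pair of arrays of the form (3.1). It therefore suffices to find one such pair for which (A.1), with $f_0[0]=f_1[0]=0$, forces $f=g=0$.

Take $u[0]=v[0]=1$ and

$$p[n]=t^{F(\lfloor n/\alpha\rfloor)},\qquad q[n]=t^{-G(\lceil n/\alpha\rceil)},\qquad u[j]=\epsilon\,t^{U(\lceil j/\alpha\rceil)},\quad v[j]=\epsilon\quad(j\ge1).$$

The equations with $j=0$ say that $f_r[0]=-g_r[0]$. Call this value $\theta_r$. Divide the other equations by $\epsilon$ and let $\epsilon\to0$. With $l=\lceil j/\alpha\rceil$, they become

$$t^{E(r,l)}(f_r[j]-\theta_r)+(g_r[j]+\theta_r)=0,$$

where

$$E(r,l)=F(r-l)-F(r)+G(r+l)-G(r)+U(l).$$

We choose $F,G,U$ so that $E$ has the following signs:

$$\begin{array}{c|cccccc}
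r\backslash l&1&2&3&4&5&6\\\hline
0&-&-&-&+&+&+\\
1&-&-&+&-&+&+\\
2&+&-&+&-&+&-\\
3&+&-&+&-&+&-\\
4&+&+&+&-&-&-
\end{array}$$

This can be done column by column. The first column is set by $F(-1),\dots,F(4)$. In each later column, $U(l)$ shifts all entries, and the new values $F(-l)$ and $G(4+l)$ then set rows $0$ and $4$. This handles columns 2 to 5, whose three middle entries share a sign. Before treating column 6, increase $F(-5)$ until row 1 of that column exceeds rows 2 and 3. The only earlier entry affected is $(0,5)$, which stays positive.

Now rescale the equations and let $t\to\infty$. The limiting system says that $f_r[j]=\theta_r$ in the positive cells and $g_r[j]=-\theta_r$ in the negative cells.

Both $f_r[\alpha]-f_{r-1}[0]$ and $g_r[\alpha]-g_{r+1}[0]$ are independent of $r$. The first column therefore gives

$$\theta_4-\theta_3=\theta_3-\theta_2=\theta_2-\theta_1=\theta_1-\theta_0.$$

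Since $\theta_0=\theta_1=0$, all $\theta_r$ vanish.

Fix the residue of $j$ modulo $\alpha$. Then $f$ is a function of $r-l$ plus a function of $l$. The values of $r-l$ in the positive cells of the six columns are

$$\{1,2,3\},\quad\{2\},\quad\{-2,-1,0,1\},\quad\{-4\},\quad\{-5,-4,-3,-2\},\quad\{-6,-5\}.$$

These sets cover $[-6,3]$ and their intersection graph is connected, so $f=0$.

Likewise $g$ is a function of $r+l$ plus a function of $l$. The values of $r+l$ in the negative cells are

$$\{1,2\},\quad\{2,3,4,5\},\quad\{3\},\quad\{5,6,7,8\},\quad\{9\},\quad\{8,9,10\}.$$

They cover $[1,10]$ and their intersection graph is connected, so $g=0$.

The limiting system is injective. Hence (A.1) is injective for large $t$ and then small $\epsilon\ne0$. $\square$

## Appendix B. Proof of Proposition 3.2

As in [2], the product form gives the relations

$$y_r'[j+\alpha]\,y_{r-2}'[j]=y_{r-1}'[j]\,y_{r-1}'[j+\alpha],\qquad0\le j<W-\alpha.\tag{B.1}$$

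Fix $r\in\{2,3,4\}$. Let $\partial$ be differentiation with respect to $\overline{x[r\alpha]}$, extended to the algebraic closure of the field generated by the entries of $x,w$ and their conjugates.

This variable does not occur in $P_{r-1}$ or $P_{r-2}$. So $\partial$ annihilates their roots, and hence all ratios of coefficients within $y_{r-1}'$ and within $y_{r-2}'$. By (B.1), it annihilates $y_r'[W-2]/y_r'[W-1]$, which is minus the sum of the roots of $y_r'$.

The roots of $y_r'$ are obtained from those of $y_r$ by replacing $\beta$ with $1/\bar\beta$ for $\beta$ in some subset $J$. For every root $\beta$ of $y_r$,

$$\partial\beta=0,\qquad\partial\bar\beta=-\overline{w[0]/\dot y_r(\beta)},$$

where the dot is the derivative in $z$. Consequently,

$$\sum_{\beta\in J}\frac1{\beta^2\prod_{\beta'\ne\beta}(\beta-\beta')}=0.$$

The roots of $y_r$ are algebraically independent, so this is an identity of rational functions. Its left side has a pole along $\beta=0$ for each $\beta\in J$. Hence $J$ is empty and $y_r'=e^{i\theta_r}y_r$.

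Reversing the signal and the window gives the same conclusion for $r=0,1,2$. Finally, (B.1) gives $\theta_r+\theta_{r-2}\equiv2\theta_{r-1}\pmod{2\pi}$, so $e^{i\theta_r}=e^{i\theta}\omega^r$. $\square$
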